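# The Coherent Speed-Up of Cooling by Spontaneous Emission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time is lost when a Markovian quantum system with fast unitary control is cooled from the maximally mixed state using only permutations of its populations. For zero-temperature spontaneous emission on a fixed number $n\ge3$ of levels, the largest possible ratio of the two minimal times to reach infidelity $\varepsilon$ is of order $\varepsilon^{2-n}/\log(1/\varepsilon)$. This order is attained by a cascade whose rates depend on $\varepsilon$. The ratio is bounded if the permutations only have to reach infidelity $\sqrt\varepsilon$. We determine the order of the trade-off in between, except in a constant-factor window around $\varepsilon^{2/3}$, across which it jumps for $n\geq4$. When chains of downward transitions may share a Lindblad term, the exponent $1/2$ becomes exactly $2/(n^2-n+2)$. Finally, we construct large systems, whose transition graphs contain cycles, in which coherence improves even the asymptotic cooling rate by a factor of at least $n^{1/3-o(1)}$.

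## I. INTRODUCTION

Spontaneous emission is the basic source of purity in laser cooling and optical pumping. If unitary control is fast compared to the decay, cooling becomes a control problem for the eigenvalues of the state [1]–[3]. The simplest strategies keep the state diagonal and permute its populations. They make up the "toy model" of [5], [6].

Sklarz, Tannor and Khaneja [2] proved that such a strategy maximizes the largest eigenvalue of the three-level $\Lambda$-system. Malvetti [1] did the same for the $\mathrm V$-system. He left the general qutrit with spontaneous emission open, and he pointed out that controls beyond permutations might improve on the toy model. Preliminary numerics in [2] indicated a small benefit from coherences in larger systems. Coherent controls are also known to matter for a single qubit [1], [4], [7], [8] and in collision models [9]. We are not aware of an earlier bound on the largest benefit possible under spontaneous emission.

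Here we determine this benefit in each fixed dimension. Start from the maximally mixed state. Let $T(\varepsilon)$ be the minimal time in which the largest eigenvalue can be raised above $1-\varepsilon$, and let $T_{\mathsf P}(\varepsilon)$ be the same quantity for permutations. Let $S_n(\varepsilon,\delta)$ be the supremum of $T_{\mathsf P}(\delta)/T(\varepsilon)$ over all $n$-level systems with zero-temperature spontaneous emission. For fixed $n\ge3$ and $\varepsilon\to0$, Theorems 6.1 and 6.2 give

$$
S_n(\varepsilon,\varepsilon^a)=
\begin{cases}
O(1) & 0<a\le 1/2,\\
\Theta(\varepsilon^{1-2a}) & 1/2\le a<2/3,\\
\Theta(\varepsilon^{1-(n-1)a}) & 2/3<a<1,\\
\Theta\big(\varepsilon^{2-n}/\log(1/\varepsilon)\big) & a=1.
\end{cases}
$$

The constants depend on $n$, and the extremal systems depend on $\varepsilon$. In particular, the optimality of permutations for the $\Lambda$- and $\mathrm V$-systems fails by an unbounded factor for the third standard qutrit, the cascade.

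The mechanism is simple. Mixing an excited level into the ground state with weight $p$ gives access to a fraction $p$ of the decay *into* that level. The resulting loss of purity is only of order $p^2$, whereas time-sharing between the two levels costs order $p$.

### Outline

Sec. II fixes the setting and Sec. III bounds the cooling time of any Markovian system by scalar integrals. Sec. IV treats a qutrit cascade to leading order. Sec. V compares superpositions with basis states, and Sec. VI derives the trade-off above. Sec. VII deals with shared Lindblad terms and Sec. VIII with growing dimension.

## II. PRELIMINARIES

### A. Control systems

Consider a Lindblad equation on $\mathbb C^n$ with Lindblad terms $V_1,\dots,V_r$ and unbounded Hamiltonian controls generating $\mathfrak{su}(n)$. For a unitary $U$ put

$$J(U)_{ij}=\sum_k|\langle i|U^*V_kU|j\rangle|^2 .$$

Let $-L_U$ be the matrix with off-diagonal entries $J(U)_{ij}$ and vanishing column sums. The relaxed control system on the probability simplex is

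$$\dot\lambda=G(t)\lambda,\qquad G(t)\in\operatorname{conv}\{-L_U:U\text{ unitary}\},\tag{C}$$

with $G$ measurable. At each time $t>0$, the spectra reachable in the full system and the points reachable in (C) have the same closure, up to ordering [1, Rem. 3.1 and Prop. 3.2]. This is the only external result we need. Restricting $U$ to permutation matrices defines the toy model (P).

### B. Classes of systems

We call the basis vectors $|j\rangle$ *levels*.

- A *jump system* has Lindblad terms $\sqrt{\gamma_{ij}}\,|i\rangle\langle j|$ with arbitrary rates $\gamma_{ij}\ge0$. These are the systems with spontaneous emission of [1].
- An *emission system* is a nonzero jump system with $\gamma_{ij}=0$ for $i\ge j$. This is the zero-temperature case.
- A *collective emission system* has strictly upper triangular Lindblad terms, not all zero, each with at most one nonzero entry in every row and column.

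The last class contains the emission systems. It consists of the acyclic cases of the graph condition for diagonal invariance in [1, Sec. VI-B].

### C. Cooling times

All solutions start at $\mathbf e=(1,\dots,1)/n$. For $0<\varepsilon<1/2$, let $T(\varepsilon)$ be the infimum of the times at which some solution of (C) has $\max_i\lambda_i>1-\varepsilon$. Define $T_{\mathsf P}(\varepsilon)$ in the same way using (P). The constants hidden in $\lesssim$ and $\asymp$ depend only on $n$.

## III. A SPEED LIMIT

For a unit vector $\psi$ set $z_k=\langle\psi|V_k|\psi\rangle$ and

$$\operatorname{in}(\psi)=\sum_k\big(\|V_k^*\psi\|^2-|z_k|^2\big),\qquad \operatorname{out}(\psi)=\sum_k\big(\|V_k\psi\|^2-|z_k|^2\big).$$

If $\psi=U|i\rangle$, these are the off-diagonal sums of row $i$ and column $i$ of $J(U)$, respectively. Write $I_j=\operatorname{in}(|j\rangle)$ and $O_j=\operatorname{out}(|j\rangle)$. For $x\in[0,1]$ define

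$$h(x)=\max_{\|\psi\|=1}\big(x\operatorname{in}(\psi)-\operatorname{out}(\psi)\big)_+,\qquad h_{\mathsf P}(x)=\max_j\,(xI_j-O_j)_+ .$$

Both functions are Lipschitz and nondecreasing. We use the convention $1/0=\infty$.

**Proposition 3.1.** *For any Lindblad terms,*

$$\int_{\frac{\varepsilon}{1-\varepsilon}}^1\frac{dx}{(1+x)h(x)}\le T(\varepsilon)\le\int_{\frac{\varepsilon}{(n-1)(1-\varepsilon)}}^1\frac{(n-1)\,dy}{(1+(n-1)y)\,h(y)}.$$

*In particular,*

$$\frac12\int_{2\varepsilon}^1\frac{dx}{h(x)}\le T(\varepsilon)\le n\int_{\varepsilon/n}^1\frac{dy}{h(y)}.\tag{1}$$

*The same bounds hold for $T_{\mathsf P}$ with $h_{\mathsf P}$ in place of $h$.*

*Proof.* Suppose $\lambda_i>1/2$ and put $x=(1-\lambda_i)/\lambda_i$. Under $-L_U$, with $\psi=U|i\rangle$, we have

$$\dot\lambda_i\le\operatorname{in}(\psi)(1-\lambda_i)-\operatorname{out}(\psi)\lambda_i\le\lambda_ih(x).$$

This bound survives convex combinations, and it says that $-\dot x\le(1+x)h(x)$. The lower bound follows, because $x$ has to descend from $1$ to $\varepsilon/(1-\varepsilon)$.

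For the upper bound, take $U$ with first column $\psi$ and average $-L_U$ over all permutations of the other columns. The averaged generator preserves the family of states proportional to $(1,y,\dots,y)$. On this family,

$$-\frac{(n-1)\dot y}{1+(n-1)y}=\frac{\dot\lambda_1}{\lambda_1}=y\operatorname{in}(\psi)-\operatorname{out}(\psi).$$

If the upper integral is finite, the Lipschitz function $h$ is positive on a slightly larger interval. Partition that interval, and on each piece use a vector $\psi$ that attains $h$ at one point of the piece. The travel time from $y=1$ converges to the integral as the mesh and the enlargement tend to zero.

The same argument applies when $\psi$ is restricted to levels. ∎

For $n=2$ the two bounds coincide and amount to integrating the maximal derivative, as in [1], [4]. In general the proposition is a quantitative form of the coolability criterion [1, Thm. 4.1], which asks for a vector with $\operatorname{out}(\psi)=0<\operatorname{in}(\psi)$.

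## IV. WARM-UP: THE QUTRIT CASCADE

For $R\geq1$, the *$n$-level cascade* is the emission system whose nonzero rates are

$$\gamma_{j,j+1}=R^{j-1},\qquad j=1,\dots,n-1.$$

Level $1$ has $I_1=1$ and $O_1=0$, and every other level has $I_j\le RO_j$. Hence $h_{\mathsf P}(y)=y$ for $y\le1/R$, and (1) gives

$$T_{\mathsf P}(\delta)\ge\tfrac12\log\tfrac1{2R\delta}.\tag{2}$$

For $n\ge3$, the vector $\psi_p=\sqrt{1-p}\,|1\rangle+\sqrt p\,|2\rangle$ has $\operatorname{in}(\psi_p)\ge Rp$ and $\operatorname{out}(\psi_p)=p^2$. Choosing $p=\min(1,Ry/2)$ shows that

$$h(y)\ge f(y):=\max_{0\le p\le1}(Rpy-p^2),\qquad \frac1{f(y)}\le\frac4{R^2y^2}+\frac2{Ry}.\tag{3}$$

For the qutrit, this choice is optimal to leading order over a wide range of accuracies.

**Theorem 4.1.** *Consider the three-level cascade. Let $R\to\infty$ with $R^2\varepsilon\to\infty$ and $\varepsilon R\log R\to0$. Then*

$$T(\varepsilon)=\frac{16+o(1)}{R^2\varepsilon}\to0,\qquad T_{\mathsf P}(\varepsilon)\to\infty .$$

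*Proof.* The second claim follows from (2). Proposition 3.1 and (3) give

$$T(\varepsilon)\le2\int_{\varepsilon/2}^1\frac{dy}{f(y)}\le\frac{16}{R^2\varepsilon}+\frac4R\log\frac2\varepsilon,$$

and the last term is of lower order.

For the converse, let $\lambda_1$ be the largest eigenvalue and put

$$\xi=\lambda_2+\lambda_3,\qquad D=\frac{\lambda_2-\lambda_3}{\xi},\qquad\Phi=\frac{16}{R^2\xi}+\frac{D^2}R .$$

Any solution that reaches the target crosses the region $\varepsilon\le\xi\le\varepsilon\log R$. During the crossing, $\Phi$ increases by $(16-o(1))/(R^2\varepsilon)$. It therefore suffices to show that $\dot\Phi\le1+o(1)$, uniformly in this region and over all generators $-L_U$.

Write $\Theta_{ij}=|U_{ij}|^2$, so that $J(U)_{ij}=\Theta_{1i}\Theta_{2j}+R\,\Theta_{2i}\Theta_{3j}$. Define $\omega\ge0$ by

$$\omega^2=\operatorname{out}(U|1\rangle)=\Theta_{21}(1-\Theta_{11})+R\,\Theta_{31}(1-\Theta_{21})\ge\Theta_{21}^2+\Theta_{31}^2 .$$

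Set $a=\Theta_{32}$, $Y=(a\lambda_2+(1-a)\lambda_3)/\xi\in[0,1]$ and $Z=\omega/(R\xi)$. Then $\dot\lambda_1\le\xi+R\omega\xi Y-(1-\xi)\omega^2$, and so

$$\frac d{dt}\frac{16}{R^2\xi}\le\frac{16}{R^2\xi}+16YZ-16(1-\xi)Z^2 .$$

Since $\Theta$ is doubly stochastic, $\Theta_{22}$ and $\Theta_{33}$ equal $1-a+O(\omega)$, and $\Theta_{23}=a+O(\omega)$. Thus the fast transition produces a net flux $RF+O(R\omega\xi)$ from $\lambda_3$ to $\lambda_2$, where $F=(1-a)^2\lambda_3-a^2\lambda_2$. All other fluxes add up to $O(\xi+R\omega\xi+\omega^2)$, and the gradient of $D^2$ is $O(1/\xi)$. Expanding the products verifies the identity

$$(\lambda_2-\lambda_3)F+\xi^2Y^2=\lambda_2\lambda_3 .$$

As $\lambda_2\lambda_3\le\xi^2/4$, it gives $4DF/\xi\le1-4Y^2$. Therefore

$$\frac d{dt}\frac{D^2}R\le1-4Y^2+O\big(1/R+R\xi(Z+Z^2)\big).$$

Adding the two estimates yields $\dot\Phi\le1-4(Y-2Z)^2+o(1)(1+Z^2)$. This is at most $1+o(1)$, because $Y\in[0,1]$. ∎

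In this range the optimal infidelity decays like $16/(R^2t)$, in contrast to the exponential laws found in [1], [2]. The protocol keeps the two small eigenvalues equal and steers the leading eigenvector along $\psi_p$ with $p\approx R\xi/4$.

## V. FROM SUPERPOSITIONS TO LEVELS

To limit the speed-up, we compare any superposition with a nonnegative combination of levels that works at a higher infidelity.

**Lemma 5.1.** *Let $0<y\le1$.*

*(a) For a jump system and $0<x\le y^{3/2}/4$,*

$$h(x)\le\frac xy\Big(1+\frac x{4y^2}\Big)h_{\mathsf P}(y).$$

*(b) For an emission system with $n\ge3$ and $0<x\le y/2$,*

$$h(x)\le\frac xy\Big(1+\frac{nx}{4y^{n-1}}\Big)h_{\mathsf P}(y).$$

*Proof.* Fix $\psi$, and put $p_i=|\psi_i|^2$ and $\theta=x/y\le1/2$. Then

$$x\operatorname{in}(\psi)-\operatorname{out}(\psi)=\sum_{i,j}\gamma_{ij}\big(xp_i(1-p_j)-p_j(1-p_i)\big).$$

The terms with $i=j$ are nonpositive. We look for a nonnegative vector $q=\theta p+r$ such that

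$$p_j(\theta-1+p_i)\le yr_i-r_j\quad\text{whenever } i\ne j\text{ and }\gamma_{ij}>0.\tag{4}$$

Condition (4) is equivalent to $xp_i-p_j(1-p_i)\le yq_i-q_j$. It therefore implies

$$x\operatorname{in}(\psi)-\operatorname{out}(\psi)\le\sum_jq_j(yI_j-O_j)\le\Big(\theta+\sum_jr_j\Big)h_{\mathsf P}(y).$$

The left side of (4) is nonpositive unless $p_i>1-\theta$. At most one index $g$ has this property. If there is none, take $r=0$. Otherwise put $b=\theta^2/(4y)$. For $i=g$, the left side of (4) is at most $p_j(\theta-p_j)\le yb$.

(a) Take $r_g=b$ and all other entries zero. Only the case $j=g$ of (4) remains to be checked. Here $\theta\le1/4$ and $b\le1/64$, so $p_g>3/4$ and $p_i<1/4$. The left side is then at most $-3/8\le-b$. Finally, $\theta+b=\theta(1+x/(4y^2))$.

(b) Only pairs $i<j$ occur in (4). If $g=n$, take $r=0$. If $g=n-1$, take $r_n=-\theta p_n$ and all other entries zero. The right side of (4) is then always nonnegative, and for the pair $(n-1,n)$ it equals $\theta p_n$, which suffices.

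If $g\le n-2$, take $r_i=by^{i-g}$ for $i\le g$ and $r_i=0$ for $i>g$. The right side of (4) is nonnegative for all $i<j$ and equals $yb$ for $i=g$. Moreover, $\sum_ir_i\le nby^{3-n}=\theta nx/(4y^{n-1})$. ∎

We also need a bound on the growth of the rates from one level to the next.

**Lemma 5.2.** *For a collective emission system and $0<y\le1$, put $s=h_{\mathsf P}(y)/y$. Then $I_n=0$, and $I_j\le s(2/y)^{j-1}$ for all $j$.*

*Proof.* Triangularity gives $I_n=0$ and $O_j\le\sum_{i<j}I_i$. By the definition of $h_{\mathsf P}$ and induction,

$$I_j\le s+\frac{O_j}y\le s+\frac sy\sum_{i<j}\Big(\frac2y\Big)^{i-1}\le s\Big(\frac2y\Big)^{j-1}.\qquad∎$$

In particular $h_{\mathsf P}>0$ on $(0,1]$, so all cooling times of these systems are finite.

## VI. THE LARGEST SPEED-UP

The first theorem turns any lower bound for the toy model into a lower bound for arbitrary controls.

**Theorem 6.1.** *For every $n$-level jump system and $7n\varepsilon^{2/3}\le\delta<1/2$,*

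$$T_{\mathsf P}(\delta)\le2n\Big(1+\frac{17n^2\varepsilon}{\delta^2}\Big)T(\varepsilon).$$

*Proof.* We may assume that $T=T(\varepsilon)$ is finite. By (1) and the monotonicity of $h$,

$$\int_{2\varepsilon}^1\frac{dx}{h(x)}\le2T,\qquad\frac{4\varepsilon}{h(4\varepsilon)}\le4T.\tag{5}$$

For $\delta/n\le y\le1$, apply Lemma 5.1(a) with $x=\max(4\varepsilon,y^2/4)$. This is allowed because $y^{3/2}\ge16\varepsilon$.

On the range $y\ge4\sqrt\varepsilon$ we get $1/h_{\mathsf P}(y)\le\frac{17}{64}\,y/h(y^2/4)$. After substituting $x=y^2/4$, the integral over this range is at most $\frac{17}{16}T$.

On the range $y\le4\sqrt\varepsilon$ we have $1+\varepsilon/y^2\le17\varepsilon/y^2$, and hence $1/h_{\mathsf P}(y)\le68T\varepsilon/y^3$. The integral from $\delta/n$ is at most $34n^2T\varepsilon/\delta^2$.

The claim now follows from the upper bound in (1). ∎

Recall that $S_n(\varepsilon,\delta)$ is the supremum of $T_{\mathsf P}(\delta)/T(\varepsilon)$ over all $n$-level emission systems.

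**Theorem 6.2.** *Fix $n\ge3$ and let $\varepsilon$ be sufficiently small.*

*(i) If $7n\varepsilon^{2/3}\le\delta\le\sqrt\varepsilon$, then $S_n(\varepsilon,\delta)\asymp\varepsilon/\delta^2$.*

*(ii) If $\varepsilon\le\delta\le\frac18(\varepsilon/n)^{2/3}$, then*

$$S_n(\varepsilon,\delta)\asymp\frac{\delta^{2-n}}{\delta/\varepsilon+\log(1/\varepsilon)}.$$

*In both cases the $n$-level cascade with $R=1/(4\delta)$ attains this order.*

*Proof.* Put $\ell=\delta/\varepsilon+\log(1/\varepsilon)$.

*Lower bounds.* For the stated cascade, (2) gives $T_{\mathsf P}(\delta)\ge\frac12\log2$. By (3),

$$\int_{\varepsilon/n}^1\frac{dy}{f(y)}\le\frac{4n}{R^2\varepsilon}+\frac2R\log\frac n\varepsilon\lesssim\delta\ell .$$

In case (i) we have $\ell\asymp\delta/\varepsilon$, so (1) gives $T(\varepsilon)\lesssim\delta^2/\varepsilon$, as required.

In case (ii) we move the superposition to the fast end of the cascade. The vector $\psi=\sqrt{1-p}\,|n-2\rangle+\sqrt p\,|n-1\rangle$ satisfies

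$$\operatorname{in}(\psi)\ge R^{n-2}p,\qquad\operatorname{out}(\psi)\le R^{n-3}(p^2+1/R).$$

Thus $h\ge R^{n-3}(f-1/R)$. The upper limit on $\delta$ says exactly that $f(\varepsilon/n)=R^2\varepsilon^2/(4n^2)\ge2/R$. Hence $h\ge R^{n-3}f/2$ on $[\varepsilon/n,1]$, and (1) gives $T(\varepsilon)\lesssim\delta^{n-2}\ell$.

*Upper bounds.* Case (i) follows from Theorem 6.1. For (ii), take any emission system.

Suppose first that $\delta/\varepsilon\ge\log(1/\varepsilon)$. For small $\varepsilon$ this gives $\delta/n\ge8\varepsilon$. Lemma 5.1(b) with $x=4\varepsilon$, together with (5), yields

$$\frac1{h_{\mathsf P}(y)}\le4T(\varepsilon)\Big(\frac1y+\frac{n\varepsilon}{y^n}\Big)\qquad\text{for }\delta/n\le y\le1 .$$

Hence $T_{\mathsf P}(\delta)/T(\varepsilon)\lesssim\log(1/\delta)+\varepsilon\delta^{1-n}$. Since $\varepsilon\ge\delta^{3/2}$, the second term is at least $\delta^{-1/2}$ and absorbs the first. It is also at most $2\delta^{2-n}/\ell$.

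Suppose instead that $\delta/\varepsilon<\log(1/\varepsilon)$, and put $I=\max_jI_j$. Since $\operatorname{in}(\psi)\le I$, we have $h(x)\le Ix$, and so $T(\varepsilon)\gtrsim\log(1/\varepsilon)/I\gtrsim\ell/I$. Lemma 5.2 gives $h_{\mathsf P}(y)\ge Iy(y/2)^{n-2}$, and so $T_{\mathsf P}(\delta)\lesssim\delta^{2-n}/I$. Dividing the two bounds completes the proof. ∎

**Remark 6.3.** For $n\ge4$ the speed-up jumps by a factor of order $\delta^{3-n}$ as $\delta$ crosses a constant-factor window around $\varepsilon^{2/3}$. If the transition graph has cycles, the jump can be infinite already for $n=3$. Add the rates $\gamma_{31}=\gamma_{32}=1/R$ to the qutrit cascade, and call the result the *pump*. Then $h_{\mathsf P}=0$ on $[0,1/R]$, whereas $h\ge f-1/R$. With the parameters of case (ii), this gives $T_{\mathsf P}(\delta)=\infty$ and $T(\varepsilon)<\infty$.

## VII. COLLECTIVE EMISSION

When several transitions share a Lindblad term, their amplitudes interfere and the advantage is no longer quadratic. Put

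$$K=\binom n2+1=\frac{n^2-n+2}2 .$$

**Theorem 7.1.** *Fix $n\ge3$.*

*(i) Every $n$-level collective emission system satisfies $T_{\mathsf P}(\delta)\le6\,T(\varepsilon)$ for $8n\varepsilon^{1/K}\le\delta<1/2$.*

*(ii) Let $\varepsilon\to0$ with $\varepsilon\le\delta=o(\varepsilon^{1/K})$, and put $R=1/(4\delta)$. For the single Lindblad term $V=\sum_{j<n}R^{(j-1)/2}|j\rangle\langle j+1|$, we have $T_{\mathsf P}(\delta)/T(\varepsilon)\to\infty$.*

*Proof.* (i) Let $0<y\le1$, $s=h_{\mathsf P}(y)/y$ and $x=4^{-n}(y/2)^K$. We claim that $h(x)\le4sx$. Otherwise some $\psi$ has

$$A:=\operatorname{in}(\psi)>4s,\qquad\operatorname{out}(\psi)<xA .$$

The matrices $\sum_kV_kV_k^*$ and $\sum_kV_k^*V_k$ are diagonal, with entries $I_j$ and $O_j$. Write $|z|^2=\sum_k|z_k|^2$. Since $I_j\le s+O_j/y$ and $x\le y/4$,

$$A\le s+\frac{|z|^2+\operatorname{out}(\psi)}y\le\frac A2+\frac{|z|^2}y .$$

Thus $|z|^2\ge yA/2>0$. Put $W=\sum_k\bar z_kV_k/|z|$. The Cauchy–Schwarz inequality and Lemma 5.2 give

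$$\|(|z|-W)\psi\|^2\le\operatorname{out}(\psi),\qquad|W_{ij}|^2\le I_i\le|z|^2(2/y)^i .$$

Expand $(1-W/|z|)^{-1}$ as a sum of multiples of matrix units, indexed by increasing sequences of levels. There are fewer than $2^n$ terms. Each uses every row of $W$ at most once, so each has norm at most $(2/y)^{(1+\dots+(n-1))/2}=(2/y)^{(K-1)/2}$. Consequently

$$\operatorname{out}(\psi)\ge4^{-n}(y/2)^{K-1}|z|^2\ge xA .$$

This contradiction proves the claim.

For $y\ge\delta/n$ we have $x\ge4^{K-n}\varepsilon\ge2\varepsilon$. Using $dx/x=K\,dy/y$ and (1), we obtain

$$T_{\mathsf P}(\delta)\le n\int_{\delta/n}^1\frac{4x}{h(x)}\frac{dy}y\le\frac{4n}K\int_{2\varepsilon}^1\frac{dx}{h(x)}\le\frac{8n}KT(\varepsilon)\le6\,T(\varepsilon).$$

(ii) This system has the same toy model as the cascade, so $T_{\mathsf P}(\delta)\ge\frac12\log2$. It remains to show that $T(\varepsilon)\to0$. We use a truncated coherent state, the standard approximate eigenvector of a shift (cf. [10]).

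For $0<p\le1/2$, let $\varphi=\sum_jc_j|j\rangle$ with $c_1=1$ and $c_{j+1}=(p/R^{j-1})^{1/2}c_j$. Then $1\le\|\varphi\|^2\le2$ and $V\varphi=\sqrt p\,(\varphi-c_n|n\rangle)$. For $\psi=\varphi/\|\varphi\|$ and $R\ge4$, it follows that

$$\operatorname{out}(\psi)\le\|(V-\sqrt p)\psi\|^2\le pc_n^2=(Rp)^nR^{-K},$$

$$\operatorname{in}(\psi)\ge\|V^*\psi\|^2-\|V\psi\|^2\ge\tfrac12Rp-p\ge\tfrac14Rp .$$

The choice $Rp=\min\{R/2,(xR^K/8)^{1/(n-1)}\}$ gives $h(x)\ge Rpx/8$. By (1),

$$T(\varepsilon)\lesssim\frac{\log(1/\varepsilon)}R+(\varepsilon R^K)^{-1/(n-1)}\to0.\qquad∎$$

## VIII. GROWING DIMENSION

The systems above depend on the target accuracy. For a fixed coolable jump system, the limiting speed-up is finite:

$$\limsup_{\varepsilon\to0}T_{\mathsf P}(\varepsilon)/T(\varepsilon)\le n-1.\tag{6}$$

To see this, let $c$ be the largest $I_j$ among levels with $O_j=0$, or zero if there is no such level. Then $h_{\mathsf P}(y)\ge cy$, with equality for small $y$. Lemma 5.1(a) with $y=x^{1/3}$ gives $h(x)\le(1+o(1))cx$. Coolability thus forces $c>0$, and (6) follows from Proposition 3.1.

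We now show that some power of $n$ is unavoidable in (6).

**Theorem 8.1.** *As $n\to\infty$, the following $n$-level jump systems exist.*

*(i) Systems in which (C) reaches $\max_i\lambda_i=1-o(1)$, while all solutions of (P) satisfy $\max_i\lambda_i\le n^{-1/3+o(1)}$ at all times.*

*(ii) Coolable systems with $\liminf_{\varepsilon\to0}T_{\mathsf P}(\varepsilon)/T(\varepsilon)\ge n^{1/3-o(1)}$.*

The construction uses one pump repeatedly, as in algorithmic cooling [11]. The bound for (P) uses an invariant majorization polytope, a device applied to the toy model in [5], [6].

*Proof.* Let $n$ be large and put

$$m=\lceil\sqrt{\log n}\,\rceil,\qquad Q=n^{1/m},\qquad R=(2Q)^{2/3},\qquad N=n-m-4 .$$

The system has four parts:

- the pump of Remark 6.3 on levels $1,2,3$;
- $m$ storage levels;
- $N$ bulk levels, any two of which are joined in both directions with rate $(R+3)n$;
- one sink, into which the first storage level decays with rate $\eta\in[0,1]$.

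There are no other transitions. We take $\eta=0$ for (i) and a small $\eta>0$ for (ii).

*Step 1: permutations.* Let $\mu$ be the probability vector supported on $\{1,\dots,N\}$ with

$$\mu_k/\mu_{k+1}=R\quad(k\le m+4),\qquad\mu_k/\mu_{k+1}=1+1/n\quad(m+4<k<N).$$

Then $\mu_1\le\mathrm eR^{m+4}/(N-m-4)=n^{-1/3+o(1)}$, and $\sum_{i>m+4}\mu_i\ge1/2$. Put

$$\sigma(t)=\mathrm e^{-2\eta\mu_1t},\qquad\nu(t)=(1-\sigma)e_1+\sigma\mu .$$

Distribute the entries of $\nu$ over the levels in any order, and let $X$ be the set of levels carrying $\nu_1,\dots,\nu_k$. We claim that

$$\text{net flux into }X\ \le\ 2\eta\mu_1\sigma\sum_{i>k}\mu_i=\sum_{i\le k}\dot\nu_i .\tag{7}$$

Every pair of bulk levels contributes a nonpositive net flux. There are three ranges of $k$.

If $k\ge N$, there is no population outside $X$, and (7) holds.

If $m+4<k<N$, then $X$ separates some pair of bulk levels. This pair contributes at most $-(R+3)n(\nu_k-\nu_{k+1})=-(R+3)\nu_{k+1}$. The rates outside the bulk add up to at most $R+3$, so the net flux is nonpositive.

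If $k\le m+4$, the transition into the sink contributes at most $\eta\sigma\mu_1$, which is bounded by the right side of (7). It remains to see that the pump contributes nothing positive. The total pump rates into and out of $X$ are as follows.

| $X\cap\{1,2,3\}$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|---|
| in | $1$ | $R$ | $2/R$ | $1+1/R$ | $1/R$ | $R$ |
| out | $1/R$ | $1+1/R$ | $R$ | $R$ | $1$ | $2/R$ |

In the first five cases the ratio of the two rates is at most $R$, and $\nu_k\ge R\nu_{k+1}$. In the last case, one of the levels $1,2$ carries at least $\nu_{k-1}\ge R^2\nu_{k+1}$. Its outflow alone is then at least $R\nu_{k+1}$, which bounds the inflow. This proves (7).

Now take a solution of (P) with control $G$, a time $t_1$ and an index $i$. Solve $\dot w=-G^\top w$ with $w(t_1)=e_i$, so that $\langle w,\lambda\rangle$ is constant. The function $\phi=\max_\Pi\langle w,\Pi\nu\rangle$, where $\Pi$ ranges over permutation matrices, is Lipschitz. Almost everywhere,

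$$\dot\phi=\langle w,\Pi\dot\nu-G\Pi\nu\rangle,$$

where $\Pi$ is chosen so that $\Pi^\top w$ is nonincreasing. Summation by parts and (7) give $\dot\phi\ge0$. Therefore

$$\lambda_i(t_1)=\langle w(0),\mathbf e\rangle\le\phi(0)\le\phi(t_1)=1-(1-\mu_1)\mathrm e^{-2\eta\mu_1t_1}.\tag{8}$$

*Step 2: coherent control with $\eta=0$.* Keep one eigenvector equal to the sink and consider the system on the other $n-1$ levels, normalized to total mass one. The closure of the set reachable from its maximally mixed state is compact. It is invariant under permutations and under every flow $\mathrm e^{-tL_U}$, $t\ge0$. Let $\lambda$ be its lexicographically largest element. The entries of $\lambda$ are nonincreasing.

For $k\le m+1$, choose $U$ whose first $k-1$ columns are storage levels, whose $k$-th column is $\psi_p$ with $p=R^{-1/2}$, and whose next column is $|3\rangle$. The flow of $-L_U$ fixes $\lambda_1,\dots,\lambda_{k-1}$. Since $\operatorname{out}(\psi_p)=p^2+1/R=2/R$ and $J(U)_{k,k+1}=Rp$, it satisfies

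$$\dot\lambda_k\ge\sqrt R\,\lambda_{k+1}-\frac2R\lambda_k=\frac2R(Q\lambda_{k+1}-\lambda_k).$$

Maximality forces $\lambda_{k+1}\le\lambda_k/Q$ for all $k\le m+1$. Hence

$$1-\lambda_1\le\frac1{Q-1}+nQ^{-m-1}=O(1/Q).$$

The sink holds only mass $1/n$. Together with (8), this proves (i).

*Step 3: coherent control with $\eta>0$.* By Step 2, for $\eta=0$ there is a control on the $n-1$ levels, of some duration $\tau$, whose propagator $M$ moves at least half of the uniform vector to the first coordinate. By averaging over permutations, any nonnegative vector of mass $\xi$ has a relabelling that $M$ maps to a vector with first coordinate at least $\xi/2$.

Choose $\eta=\min(1,1/\tau)$, and again keep one eigenvector equal to the sink. On the other coordinates, the new transition subtracts from the generator a diagonal matrix with entries in $[0,\eta]$. The new propagator is therefore at least $\mathrm e^{-1}M$ entrywise, and it collects mass at least $\xi/(2\mathrm e)$ in one coordinate.

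Now place that coordinate on the first storage level for time $1/\eta$. One such round lasts at most $2/\eta$. It multiplies the mass outside the sink by at most $1-(1-\mathrm e^{-1})/(2\mathrm e)<\mathrm e^{-1/10}$. Repeating the round gives

$$T(\varepsilon)\le\frac{20}\eta\log\frac1\varepsilon+\frac2\eta .$$

On the other hand, (8) gives $T_{\mathsf P}(\varepsilon)\ge(2\eta\mu_1)^{-1}\log((1-\mu_1)/\varepsilon)$. The lower limit of the ratio is at least $1/(40\mu_1)\ge n^{1/3-o(1)}$, which proves (ii). ∎

## IX. CONCLUSION

Permutations cool the $\Lambda$- and $\mathrm V$-systems optimally, but they can be arbitrarily slower than coherent control for a qutrit cascade. For zero-temperature emission in fixed dimension, we determined the order of the worst-case loss and its dependence on the accuracy demanded of the permutations. Up to constants depending on $n$, coherent control can square the infidelity reached in a given time and can do no more. For collective emission the corresponding power is $(n^2-n+2)/2$.

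Several questions remain open. We have not resolved the constant-factor window around $\delta=\varepsilon^{2/3}$ or optimized the dependence on $n$. The largest asymptotic speed-up of a jump system lies between $n^{1/3-o(1)}$ and $n-1$. The systems of Theorem 8.1 contain cycles, and we do not know whether the asymptotic speed-up of emission systems is bounded independently of $n$.

## REFERENCES

[1] E. Malvetti, "Provably time-optimal cooling of Markovian quantum systems," arXiv:2403.05285, 2024.

[2] S. E. Sklarz, D. J. Tannor, and N. Khaneja, "Optimal control of quantum dissipative dynamics: Analytic solution for cooling the three-level $\Lambda$ system," *Phys. Rev. A* 69, 053408, 2004.

[3] E. Malvetti, F. vom Ende, G. Dirr, and T. Schulte-Herbrüggen, "Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control," arXiv:2308.00561, 2023.

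[4] E. Malvetti, "Optimal control of a Markovian qubit with unitary control," arXiv:2404.09279, 2024.

[5] G. Dirr, F. vom Ende, and T. Schulte-Herbrüggen, "Reachable sets from toy models to controlled Markovian quantum systems," in *Proc. 58th IEEE Conf. Decision and Control*, 2019.

[6] F. vom Ende, E. Malvetti, G. Dirr, and T. Schulte-Herbrüggen, "Exploring the limits of controlled Markovian quantum dynamics with thermal resources," arXiv:2303.01891, 2023.

[7] M. Lapert, Y. Zhang, M. Braun, S. J. Glaser, and D. Sugny, "Singular extremals for the time-optimal control of dissipative spin 1/2 particles," *Phys. Rev. Lett.* 104, 083001, 2010.

[8] V. Mukherjee et al., "Speeding up and slowing down the relaxation of a qubit by optimal control," arXiv:1307.7964, 2013.

[9] A. Mishra and A. Senthilkumar, "The cost of quantum state conversion," arXiv:2611.19725, 2026.

[10] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

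[11] L. J. Schulman, T. Mor, and Y. Weinstein, "Physical limits of heat-bath algorithmic cooling," *Phys. Rev. Lett.* 94, 120501, 2005.
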